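# Efficient estimation of sample selection models with no excluded variable and a slow first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an excluded variable, the slope of a sample selection model is identified by the nonlinearity of the selection probability. Available $\sqrt n$ estimators need that probability to be estimated faster than $n^{-1/4}$. This paper shows that any polynomial rate suffices when the errors are independent of the covariates, have an unknown smooth density satisfying regularity conditions, and the outcome error has all exponential moments. The first stage is a black box with a known uniform error bound $n^{-a}$. For $1/(2k+2)<a<1/(2k)$, I derive the local asymptotic minimax variance and construct an estimator that attains it. The bound is finite for every $k$ because selection is monotone. The tail condition cannot be dropped: for an explicit error law with exponential tails, uniform $\sqrt n$ estimation is impossible when $a<1/4$. For correlated normal errors, a polynomial rate is necessary as well as sufficient.

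## 1 Introduction

Credible exclusion restrictions are scarce in applications of sample selection models. Kim and Lee (2025), KL henceforth, show that none is needed when the selection probability is suitably nonlinear. Their result builds on Ahn and Powell (1993), Newey and Powell (1993) and Escanciano, Jacho-Chávez and Lewbel (2016), and a parallel one is given by Pan and Zhang (2024). The starting point is the regression
$$E[Y\mid X,D=1]=X'\beta+\lambda(p(X)),\tag{1.1}$$
in which both $p$ and $\lambda$ are unknown.

This strategy places a heavy burden on the first stage. The shape of $p$ is the source of identification, so it should be learned from the data, as a function of every covariate. KL require an error of $o_p(n^{-1/4})$, and the locally robust moment of Pan and Zhang also leaves a bias that is quadratic in the error. With ten continuous covariates, the usual smoothness classes deliver that rate only if $p$ has more than five derivatives.

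This paper removes the $n^{-1/4}$ requirement when the errors are independent of the covariates, as in Heckman (1979) and Honoré and Hu (2020). The error law is smooth but unknown.

The idea is as follows. Units with the same estimated propensity have different true propensities, so their outcomes come from a mixture. In the conditional mean, the effect of mixing looks exactly like a change in $\beta$. In the conditional distribution it need not, because a change in $\beta$ is a pure translation. Three results follow, under the regularity conditions of Assumption 2.1.

1. If the outcome error has all exponential moments, no finite-order effect of mixing can imitate a translation (Proposition 2.1). The proof uses the fact that raising the propensity only adds units to the selected sample. Consequently, the rank condition of KL is the only rank condition needed.
2. The resulting information can be extracted without knowing the error law. If the first stage has uniform error at most a known $\eta_n\to0$, its contribution to the error in $\beta$ can be made smaller than any prescribed power of $\eta_n$ (Proposition 3.1). This gives $\sqrt n$ inference for a Hölder-continuous $p$ with any known exponent, in any dimension.
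3. For $\eta_n=n^{-a}$ with $1/(2k+2)<a<1/(2k)$, the estimator has the smallest variance possible when only the error bound is known about $p$ (Proposition 3.2).

Several ingredients come from earlier work. Projecting a score off higher derivatives of a likelihood goes back to Bhattacharyya (1946), Small and McLeish (1989) and Waterman and Lindsay (1996). Mackey, Syrgkanis and Zadik (2018) introduced higher-order orthogonality as a remedy for slow first stages. Bonhomme, Jochmans and Weidner (2024) construct such scores when the form of the likelihood is known, and Bonhomme, Jochmans, Newey and Weidner (2026) treat moment-condition models. Closest in spirit, Jin, Mackey and Syrgkanis (2025) obtain higher-order robustness in the partially linear model when the treatment noise is independent and non-Gaussian. There the nuisance is a location shift, and cumulants supply the correction.

In the selection model, the propensity indexes an unknown curve of distributions, and that curve is observed only through the inaccurate first stage. The new steps are to learn the projected score in this situation and to prove that it does not vanish. The black-box formulation follows Balakrishnan, Kennedy and Wasserman (2026).

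Section 2 sets out the model and its information. Section 3 gives the estimator and the efficiency bound, and Section 4 concludes. The proofs are in the Appendix.

## 2 The semiparametric selection model

Let
$$Y^*=X'\beta+V,\qquad D=\mathbb 1[U\le p(Z)],\qquad Y=DY^*,\tag{2.1}$$
where $(U,V)$ is independent of the covariate vector $Z$ and $U$ is uniform on $(0,1)$. The regressor $X\in\mathbb R^d$ is a bounded function of $Z$, and the intercept is absorbed in $V$. The case with no excluded variable is $X=Z$. The data are $n$ independent copies of $(Y,D,Z)$.

Let $f$ be the density of $(V,U)$ and put $F(v,t)=\int_0^tf(v,u)\,du$. Define $O(b)=Y-X'b$ if $D=1$, and $O(b)=\dagger$ if $D=0$. Write $O=O(\beta)$. Give $\mathcal O=\mathbb R\cup\{\dagger\}$ Lebesgue measure plus a unit mass at $\dagger$. Conditional on $Z$, the density of $O$ is $q(\cdot,p(Z))$, where
$$q(v,t)=F(v,t),\qquad q(\dagger,t)=1-t.$$
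Derivatives in $v$ are set to zero at $\dagger$. Define
$$s_j=\frac{\partial_t^jq}{q},\qquad \ell=-\frac{\partial_vq}{q},\qquad \langle\phi,\psi\rangle_t=\int\phi(o,t)\psi(o,t)q(o,t)\,do.$$
Thus $\ell$ is the score for a translation, and $s_j$ describes the $j$th-order effect of an error in the propensity.

Call $t$ *$k$-regular* if the spans of $\{s_0,\dots,s_k\}$ and $\{s_0,\dots,s_k,\ell\}$, as functions of $o$, each have constant dimension near $t$. Fix a propensity $p_0=p_0(Z)$ with law $\mu$, and an interval $T=(t_-,t_+)$ with $0<t_-<t_+<1$.

**Assumption 2.1.**

(i) $\mu$ has no atoms, and its support $S\subset T$ is a finite union of compact intervals. For some $c,\gamma>0$, $\mu([t-w,t+w])\ge cw^\gamma$ for all $t\in S$ and $0<w\le1$.

(ii) $EV^2<\infty$. On $\mathbb R\times[t_-,t_+]$, $F$ is infinitely differentiable, $F>0$ and $\partial_tF>0$. For every $j\ge0$,
$$\int\frac{\sup_{t\in T}\{|\partial_t^jF(v,t)|^2+|\partial_vF(v,t)|^2\}}{F(v,t_-)}\,dv<\infty.$$

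(iii) For every $k$, $\mu$-almost every $t$ is $k$-regular.

Part (i) imposes no smoothness on $p_0$. Part (ii) holds for nondegenerate bivariate normal errors, since each derivative in the display is then at most $C\exp(C|v|)F(v,t_-)$.

Part (iii) excludes only a pathology. Ranks are lower semicontinuous, so the irregular points always form a closed nowhere dense set. If $F$ and $\partial_vF$ are analytic in $t$, these points are zeros of nonzero analytic determinants. They are then isolated, and (iii) follows from (i).

Let $\psi_k(\cdot,t)$ be the residual from projecting $\ell$ on $s_0,\dots,s_k$ under $\langle\cdot,\cdot\rangle_t$. Put $\iota_k(t)=\langle\psi_k,\psi_k\rangle_t$, $\pi(t)=E[X\mid p_0=t]$ and $\tilde X=X-\pi(p_0)$. Define
$$A=E[p_0\tilde X\tilde X'],\qquad I_k=E[\iota_k(p_0)\tilde X\tilde X'].$$
Nonsingularity of $A$ is the rank condition of KL. It says that no nonzero linear combination of $X$ is a function of $p_0$. The matrix $I_k$ is the information left after guarding against propensity errors up to order $k$.

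**Proposition 2.1.** *Let Assumption 2.1 hold and let $k\ge1$. Suppose that at least one of the following holds:*

*(a) $E\exp(c|V|)<\infty$ for every $c>0$;*

*(b) $(U,V)$ has a Gaussian copula, and $V$ has a smooth positive density;*

*(c) $k=1$.*

*Then $\iota_k(t)>0$ at every $k$-regular $t$. Hence $I_k$ is nonsingular if and only if $A$ is.*

Condition (a) restricts the tails but not the copula, and (b) does the reverse. Some restriction is needed once $k\ge2$.

**Proposition 2.2.** *Let $f_0$ be the density proportional to $1/\cosh v$, and set*
$$f(v,u)=\sum_{j\ge0}\frac{10^{-j}u^{2j}}{(2j)!}f_0^{(j)}(v).\tag{2.2}$$
*This is a density of $(V,U)$ with $U$ uniform. Under Assumption 2.1(i) it satisfies Assumption 2.1(ii)–(iii), and $E\exp(c|V|)<\infty$ for $c<1$. Nevertheless, $I_k=0$ for every $k\ge2$.*

In this example $F$ solves a heat equation in which the outcome plays the role of time. Spreading the propensity therefore translates the outcome. By rescaling $V$, no single exponential moment can replace condition (a).

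## 3 The estimator

The first stage enters only through the following condition.

**Assumption 3.1.** A function $\hat p=\hat p_n(Z)$ and a number $\eta=\eta_n$ are given, with $n^{-1/2}\le\eta\to0$ and $\|\hat p-p_0\|_\infty\le\eta$.

The results hold along every such sequence of functions. By conditioning, they extend to a first stage fitted on an independent sample that meets the bound with probability tending to one.

To state local uniformity, let $\mathcal G$ be the set of $G\in C_c^\infty(\mathbb R\times T)$ with $\int G(v,t)\,dv=0$ for all $t$. Fix $\beta_0$ and the law of $Z$. For $M<\infty$ and $G\in\mathcal G$, let $\mathcal P_n(M,G)$ contain the models (2.1) with
$$|\beta-\beta_0|\le Mn^{-1/2},\qquad\|p-p_0\|_\infty\le\eta,\qquad F_n=F+hn^{-1/2}G,\quad|h|\le M.$$
Here $F_n$ replaces $F$, and $p$ is any measurable function meeting the bound. These are valid models for large $n$, because $\partial_tF$ is positive on the compact support of $G$.

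The estimator looks for a function $\psi(o,t)$ that is close to $\ell$ and whose $t$-derivatives of orders $0,\dots,k$ have conditional mean zero. With $\hat p$ in place of $p$, the $j$th of these restrictions can be checked only up to an error of order $\eta^{k+1-j}$. That is enough, because the $j$th restriction enters the bias multiplied by $\eta^j$.

Fix $k\ge1$ and $\delta\in(0,1/4]$, and set
$$\epsilon=\frac{\delta}{2\{1+(k+1)(2k+\gamma)\}},\quad r=k+\Big\lceil\frac{k+1}{\epsilon}\Big\rceil,\quad R=8k+8,\quad B=\log\frac1\eta,$$
$$e_\nu=n^{-1/2}+\eta^{k+1-\delta/2}+\eta^{(\nu+2)/8}.$$
Any upper bound on $\gamma$ may be used. Write $H^m$ for the $L^2$ Sobolev space of order $m$. Let $\mathcal H=H^{r+k+2}(\mathbb R^2)\times H^{r+k+2}(\mathbb R)$, viewed as a space of functions on $\mathcal O\times\mathbb R$.

Split the sample into $2R+2$ folds. The first $2R+1$ have size $N=\lfloor n/B\rfloor$, and the last contains the remaining observations. Each step or substep below uses the next unused fold, and $\hat E$ denotes the average over that fold.

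**Step 1.** For each coordinate $l$, let $\hat\pi_l$ minimize $\hat E\{X_l-g(\hat p)\}^2+\eta^{1/2}\|g\|_{H^1}^2$ over $g\in H^1(\mathbb R)$. Put $\hat X=X-\hat\pi(\hat p)$.

**Step 2.** Compute $b_0=\hat E[D\hat XX']^{-1}\hat E[D\hat XY]$.

**Step 3.** For $\nu=0,\dots,R-1$, put $b=b_\nu$ and $\tau_j=\eta^{-\epsilon}(e_\nu+\eta^{k+1-j})$, and proceed as follows.

(a) Let $\hat\psi$ minimize over $\mathcal H$
$$\hat L(\psi)+\sum_{j=0}^k\tau_j^{-2}\hat\Gamma_j(\psi)^2+B^{-1}\|\psi\|_{\mathcal H}^2,\tag{3.1}$$
where
$$\hat L(\psi)=\hat E[(\psi^2-2\partial_v\psi)(O(b),\hat p)],\qquad\hat\Gamma_j(\psi)=\sup_{\|g\|_{H^1}\le1}\big|\hat E[g(\hat p)\,\partial_t^j\psi(O(b),\hat p)]\big|.$$

(b) Compute
$$\hat H=\hat E[\hat XX'\partial_v\hat\psi(O(b),\hat p)],\qquad b_{\nu+1}=b+\hat H^{-1}\hat E[\hat X\hat\psi(O(b),\hat p)].$$

The estimator is $\hat\beta=b_R$. The loss $\hat L$ is the score-estimation criterion of Cox (1985), and the split-sample Newton step follows Bickel (1982).

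**Proposition 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $I_k$ be nonsingular. For every $(M,G)$, along every sequence of models in $\mathcal P_n(M,G)$,*
$$\hat\beta-\beta=n^{-1/2}\zeta_n+O_p(\eta^{k+1-\delta}),\qquad\zeta_n\to_dN(0,I_k^{-1}),$$
*and the final $\hat H$ converges in probability to $I_k$. In particular, if $\eta=O(n^{-a})$ and $(k+1-\delta)a>1/2$, then $\sqrt n(\hat\beta-\beta)\to_dN(0,I_k^{-1})$.*

If $A$ is nonsingular and condition (a) or (b) of Proposition 2.1 holds, then $k$ can be taken as large as desired. Every $a>0$ is then admissible.

**Remark 3.1** (Dimension). Suppose that $Z$ has a density bounded above and away from zero on $[0,1]^{d_Z}$, and that $p_0$ is Hölder continuous with a known exponent $\alpha\in(0,1]$. The lower bound in Assumption 2.1(i) then holds with $\gamma=d_Z/\alpha$. Use $n/\log n$ separate observations to average $D$ over cubes of side about $n^{-1/(2\alpha+d_Z)}$. By Bernstein's inequality and a union bound, the uniform error is at most $n^{-a}$ with probability tending to one, for each $a<\alpha/(2\alpha+d_Z)$. Under the conditions just stated, $\sqrt n$ inference is therefore available for every $\alpha>0$ and every $d_Z$.

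### 3.1 Semiparametric efficiency

Since $I_k$ decreases in $k$, a slower first stage raises the variance. The next result shows that no estimator avoids this cost.

**Proposition 3.2.** *Let Assumption 2.1 hold, let $\eta\to0$, and suppose that $\sqrt n\,\eta^k\to\infty$ for some $k\ge1$. Let $W(x)$ be a bounded, continuous, nonnegative and nondecreasing function of $|x|$. If $I_k$ is nonsingular, then for every $c\in\mathbb R^d$ and all estimators $\tilde\beta_n$, which may depend on $p_0$ and $F$,*
$$\sup_{M,G}\ \liminf_n\ \sup_{P\in\mathcal P_n(M,G)}E_PW\big(\sqrt n\,c'(\tilde\beta_n-\beta)\big)\ \ge\ EW\big(N(0,c'I_k^{-1}c)\big).$$
*If $I_k$ is singular and $c$ lies outside its range, the left side equals $\sup W$. The same statements hold along subsequences.*

Take $\hat p=p_0$, so that the first stage reveals only $\|p-\hat p\|_\infty\le\eta$. Call $\beta$ *uniformly $\sqrt n$-estimable* if some estimator satisfies
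$$\lim_{C\to\infty}\ \sup_{M,G}\ \limsup_n\ \sup_{P\in\mathcal P_n(M,G)}P(\sqrt n|\tilde\beta_n-\beta|>C)=0.$$

**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold.*

*(i) Let $\eta=n^{-a}$ with $1/(2k+2)<a<1/(2k)$ and $k\ge1$. Then $\beta$ is uniformly $\sqrt n$-estimable if and only if $I_k$ is nonsingular. In that case $\hat\beta$, with $\delta$ small enough, attains the bound of Proposition 3.2.*

*(ii) Under the error law (2.2), $\beta$ is not uniformly $\sqrt n$-estimable if $n^{1/4}\eta\to\infty$.*

*(iii) Let $A$ be nonsingular, and let $(\Phi^{-1}(U),V)$ be bivariate normal with nonzero correlation, where $\Phi$ is the standard normal distribution function. Then $\beta$ is uniformly $\sqrt n$-estimable if and only if $\eta=O(n^{-a})$ for some $a>0$.*

The law (2.2) satisfies (1.1) with $\lambda(t)=-t^2/60$. Part (ii) therefore shows that no counterpart of Proposition 3.1 for $a<1/4$ can rest on the mean restriction alone, however smooth $\lambda$ is.

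### 3.2 Practical considerations

The reproducing kernel of $H^1(\mathbb R)$ is $\frac12\exp(-|t-t'|)$. With $\xi_i=\partial_t^j\psi(O_i(b),\hat p_i)$, it follows that
$$\hat\Gamma_j(\psi)^2=\frac1{2N^2}\sum_{i,i'}\exp(-|\hat p_i-\hat p_{i'}|)\,\xi_i\xi_{i'}.$$
Thus (3.1) is a kernel ridge problem, and each step solves a finite linear system. Standard errors come from $\hat H^{-1}/n$.

The estimator uses only $(Y,D,X,\hat p)$. Hence $Z$ may also contain unobserved selection shifters, provided they are independent of the errors and move the propensity by at most $\eta$.

The tuning constants were chosen to keep the proof short. The theory is local to a fixed error law, and $I_k^{-1}$ can be large. I make no claim about finite-sample performance.

## 4 Concluding remarks

Identification by nonlinearity does not require a first stage that converges at $n^{-1/4}$. With independent, smooth and thin-tailed errors, a slow polynomial rate raises the asymptotic variance but leaves the $\sqrt n$ rate intact. The price, relative to KL, is full independence, a smooth error law and a uniform bound on the first-stage error. This paper does not settle the exact variance at the boundary rates $a=1/(2k)$, nor the best rate when the first stage is accurate only in mean square.

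## Appendix A. Proofs for Section 2

Assumption 2.1(ii) and the Cauchy–Schwarz inequality give $\int\sup_t|\partial_t^jF|\,dv<\infty$, which justifies differentiating integrals in $t$. Inner products among $\ell,s_0,s_1,\dots$ are bounded and continuous in $t$. Also, $s_0=1$ is orthogonal to $\ell$ and to every $s_j$ with $j\ge1$. Write $\langle\phi,\psi\rangle=\int\langle\phi,\psi\rangle_t\,\mu(dt)$, with norm $\|\cdot\|_2$.

**Local bases.** Let $t_0$ be $k$-regular. Choose $J\subset\{0,\dots,k\}$ so that $\{s_j\}_{j\in J}$ is a basis of the span of $s_0,\dots,s_k$ at $t_0$. By continuity and regularity, it remains a basis on an open interval $\mathcal U\ni t_0$, with a Gram matrix whose inverse is bounded.

Since $C_c^\infty(\mathcal O)$ is dense, it contains $|J|$ functions whose matrix of inner products with this basis is invertible at $t_0$. That matrix is smooth in $t$. After shrinking $\mathcal U$ and inverting the matrix, we obtain bounded smooth functions $\chi_j(o,t)$, vanishing for $o$ outside a compact set, with
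$$\langle\chi_i,s_j\rangle_t=\mathbb 1[i=j],\qquad i,j\in J,\ t\in\mathcal U.$$

**Proof of Proposition 2.1.** Suppose that $\iota_k(t_0)=0$ at a $k$-regular point. The two spans coincide at $t_0$, and hence on a neighbourhood $\mathcal U$. Therefore
$$-\partial_vq(o,t)=\sum_{j=1}^ka_j(t)\,\partial_t^jq(o,t)\qquad\text{on }\mathcal O\times\mathcal U,\tag{A.1}$$
where $a_j=\langle\chi_j,\ell\rangle_t$ for $j\in J$ and $a_j=0$ otherwise. The coefficients are smooth. They do not all vanish, because $F(\cdot,t)$ is positive and integrable.

*Case (a).* Let $m$ be the largest index for which $a_m$ is not identically zero. Choose $t_1<t_2$ in $\mathcal U$ with $a_m(t_2)\ne0$, and let $\sigma$ be the sign of $a_m(t_2)$. Put
$$\omega(t)=\{(t-t_1)(t_2-t)\}^{k+1},\qquad h(v)=\int_{t_1}^{t_2}\omega(t)F(v,t)\,dt>0.$$
Multiply (A.1) by $\omega$ and integrate by parts in $t$. The boundary terms vanish, so
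$$-h'(v)=\int_{t_1}^{t_2}\tilde\omega(t)F(v,t)\,dt,\qquad\tilde\omega=\sum_{j\le m}(-1)^j(a_j\omega)^{(j)}.$$
As $t\uparrow t_2$, $\tilde\omega(t)=\{c\,a_m(t_2)+o(1)\}(t_2-t)^{k+1-m}$ with $c>0$. Hence $\sigma\tilde\omega\ge0$ on $[t_3,t_2]$ for some $t_3\in(t_1,t_2)$.

Now use that $F$ increases in $t$. For $t\le t_3$,
$$F(v,t)\le F(v,t_3)\le h(v)\Big/\int_{t_3}^{t_2}\omega.$$
It follows that $-\sigma h'(v)\ge-Ch(v)$ for all $v$. Integrating gives $h(-\sigma x)\ge h(0)\exp(-Cx)$ for $x>0$. Since $h$ is at most a constant times the density of $V$, we get $E\exp(C|V|)=\infty$, a contradiction.

*Case (b).* Here $F(v,t)=f_V(v)\Phi(y-\theta z(v))$, where $y$ is a positive multiple of $\Phi^{-1}(t)$ and $z(v)=\Phi^{-1}(P[V\le v])$. Put $Q=\Phi/\Phi'$. Dividing (A.1) by $f_V\Phi'(y-\theta z)$ gives
$$-\frac{f_V'(v)}{f_V(v)}\,Q(y-\theta z(v))+\theta z'(v)=P_y(\theta z(v)),$$
where $P_y$ is a polynomial of degree at most $k-1$.

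If $\theta=0$, then $f_V'/f_V$ is constant, which is impossible. Otherwise choose $k+1$ points $v_i$ with $f_V'(v_i)\ne0$, and take the $k$th divided difference in $z(v_i)$. This shows that $\sum_ic_iQ(y-\theta z(v_i))$ is constant on an interval of $y$, with every $c_i\ne0$. By analyticity it is constant on $\mathbb R$. But as $y\to\infty$ one term diverges and dominates the others, a contradiction.

*Case (c).* Evaluating (A.1) at $\dagger$ gives $a_1=0$, a contradiction.

Thus $\iota_k(p_0)>0$ almost surely. Both $u'I_ku$ and $u'Au$ then vanish exactly when $u'\tilde X=0$ almost surely. ∎

**Proof of Proposition 2.2.** For complex $|z|\le1$, $|\cosh(v+z)|\ge\exp(-1)\cos(1)\cosh v$. Cauchy's estimate gives $|f_0^{(j)}|\le6\,j!\,f_0$. The terms of (2.2) with $j\ge1$ therefore sum to at most $f_0/3$ in absolute value, and each integrates to zero in $v$. So $f$ is a density with $U$ uniform and $\frac23f_0\le f\le\frac43f_0$. Moreover,
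$$F(v,t)=\sum_{j\ge0}\frac{10^{-j}t^{2j+1}}{(2j+1)!}f_0^{(j)}(v).$$
Both $F$ and $\partial_vF$ are entire in $t$, and each derivative of $F$ is bounded by a multiple of $f_0$ for $t\in T$. This verifies Assumption 2.1(ii)–(iii). Termwise differentiation gives $\partial_vq=10\,\partial_t^2q$, including at $\dagger$. Hence $\ell=-10s_2$. ∎

The remaining proofs use one more consequence of the local bases. Let $\mathcal A$ be the set of $\psi\in C_c^\infty(\mathcal O\times T)$ with $\langle\psi,s_j\rangle_t=0$ for all $t\in T$ and $0\le j\le k$.

**Lemma A.1.** *In $\|\cdot\|_2$, $\psi_k$ is a limit of elements of $\mathcal A$, and $\ell-\psi_k$ is a limit of sums $\sum_{j=1}^ka_j(t)s_j$ with bounded $a_j$.*

*Proof.* Take a compact set of $k$-regular points with $\mu$-measure close to one. Cover it by finitely many of the intervals $\mathcal U_i$ above. Choose nonnegative $\rho_i\in C_c^\infty(\mathcal U_i)$ whose sum is at most one and equals one on the compact set. Since $\langle\ell,\ell\rangle_t$ is bounded, it suffices to treat $\rho_i\psi_k$ and $\rho_i(\ell-\psi_k)$.

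The second already has the stated form, because the inverse Gram matrix is bounded. For the first, consider the map
$$\phi\mapsto\phi-\sum_{j\in J}\langle\phi,s_j\rangle_t\,\chi_j.$$
It is $\|\cdot\|_2$-continuous on functions supported in $\mathcal O\times\mathcal U_i$. It fixes $\rho_i\psi_k$ and sends the dense set $C_c^\infty(\mathcal O\times\mathcal U_i)$ into $\mathcal A$. ∎

## Appendix B. Proof of Proposition 3.1

Fix a sequence of models, and let $q_n$ be the density built from $F_n$. Expectations are over a new observation, with estimated quantities held fixed. Write $x\lesssim y$ if $x=O_p(B^Cy)$ for some constant $C$. Note that $N^{-1/2}\lesssim n^{-1/2}\le\eta$, that $e_\nu\le3\eta^{1/4}$, and that $B^C\eta^c\to0$ for every $c>0$.

By Sobolev embedding, all derivatives of $\psi\in\mathcal H$ up to order $r+k$ are bounded by $C\|\psi\|_{\mathcal H}$, and $\|g\|_\infty\le\|g\|_{H^1}$. These point evaluations, and their tensor products, are therefore uniformly bounded elements of Hilbert spaces. An average of $N$ i.i.d. bounded elements of a Hilbert space is within $O_p(N^{-1/2})$ of its mean. Hence the linear and bilinear sample forms in Steps 1 and 3(a) are within $O_p(N^{-1/2})$ of their expectations, uniformly over the unit balls. Call this fact (U).

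**Lemma B.1 (Preliminary steps).** *$\hat X$ is uniformly bounded, $E|\hat X-\tilde X|^2\to_p0$, and*
$$\sup_{\|g\|_{H^1}\le1}|E[\hat Xg(\hat p)]|\lesssim\eta^{1/4},\qquad|b_0-\beta|\lesssim\eta^{1/4}.$$

*Proof.* Comparison with $g=0$ gives $\|\hat\pi_l\|_{H^1}\le C\eta^{-1/4}$. Truncating a function at $\pm\sup|X_l|$ increases neither term of the criterion, so the unique minimizer obeys that bound. The first-order condition is
$$\hat E[\hat X_lg(\hat p)]=\eta^{1/2}\langle\hat\pi_l,g\rangle_{H^1}.$$
With (U), the supremum in the lemma is $O_p(\eta^{1/4}+N^{-1/2}\eta^{-1/4})$, as claimed.

Next, $|g(\hat p)-g(p_0)|\le\eta^{1/2}\|g\|_{H^1}$. At $g=\hat\pi_l$, the sample squared error therefore differs from $E\{X_l-g(p_0)\}^2$ by $O_p(N^{-1/2}\eta^{-1/2}+\eta^{1/4})=o_p(1)$. Compare the criterion with its value at a fixed $g\in C_c^\infty(\mathbb R)$. Such functions are dense in $L^2(\mu)$, so $\hat\pi\to_p\pi$ in $L^2(\mu)$ and $E|\hat X-\tilde X|^2\to_p0$.

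Consequently $\hat E[D\hat XX']\to_pA$, which is nonsingular because $I_k$ is. The function $\kappa(t)=\int vF_n(v,t)\,dv$ is bounded and Lipschitz on $T$, uniformly in $n$, by Assumption 2.1(ii) and Cauchy–Schwarz. It thus has an extension with bounded $H^1$ norm, and
$$E[D\hat XV]=E[\hat X\kappa(p)]=E[\hat X\kappa(\hat p)]+O(\eta)\lesssim\eta^{1/4}.$$
The sampling error of $\hat E[D\hat XV]$ is $O_p(N^{-1/2})$, which gives the bound on $b_0-\beta$. ∎

Put $w=\eta^\epsilon$ and $\Lambda=w^{-(2k+\gamma)}$. Let $S^w$ be the closed $w$-neighbourhood of $S$, which lies in $T$ for large $n$.

**Lemma B.2 (Interpolation).** *For large $n$ and every $m\in C^r(T)$,*
$$\|m\|_{C^k(S^w)}\le C\big\{\Lambda^{1/2}\|m\|_{L^2(\mu)}+\eta^{k+1}\|m\|_{C^r(T)}\big\}.$$

*Proof.* Each point of $S^w$ lies in the $w$-neighbourhood $I^w$ of an interval $I\subset S$ of length $w$. Let $P$ be the Taylor polynomial of $m$ of degree $r-1$ at a point of $I$. On $I^w$, for $i\le k$,
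$$|m^{(i)}-P^{(i)}|\le Cw^{r-i}\|m\|_{C^r},\qquad|P^{(i)}|\le Cw^{-i}\max_I|P|.$$
The second bound follows from rescaling and the equivalence of norms on polynomials of fixed degree. It implies that $|P|\ge\frac12\max_I|P|$ within distance $cw$ of the maximizer. That set has $\mu$-measure at least $c'w^\gamma$, so
$$\max_I|P|\le Cw^{-\gamma/2}\|m\|_{L^2(\mu)}+Cw^r\|m\|_{C^r}.$$
Combine these bounds and use $w^{r-k}\le\eta^{k+1}$. ∎

In the next two lemmas, fix a round $\nu$, write $e=e_\nu$, and suppose that $|b-\beta|\lesssim e$. For $\psi\in\mathcal H$ and $0\le j\le k$, define
$$m_j(t)=\int\partial_t^j\psi(o,t)\,q_n(o,t)\,do,\qquad\Gamma_j(\psi)=\sup_{\|g\|_{H^1}\le1}|E[g(\hat p)\,\partial_t^j\psi(O,\hat p)]|.$$
Then $\|m_j\|_{C^r(T)}\le C\|\psi\|_{\mathcal H}$. Since $|\hat p-p|\le2\eta$, a Taylor expansion of $\psi$ in its second argument gives
$$E[\partial_t^j\psi(O,\hat p)\mid Z]=\sum_{l=0}^{k-j}m_{j+l}(p)\frac{(\hat p-p)^l}{l!}+O(\eta^{k+1-j}\|\psi\|_{\mathcal H}).\tag{B.1}$$
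Apply (U) conditionally on $b$, and then replace $O(b)$ by $O$. Uniformly in $\psi$,
$$|\hat\Gamma_j(\psi)-\Gamma_j(\psi)|\lesssim e\|\psi\|_{\mathcal H}.\tag{B.2}$$

**Lemma B.3 (Bias).** *We have $\|\hat\psi\|_{\mathcal H}\le CB$. For $\psi=\hat\psi$, the norms $x_j=\|m_j\|_{C^k(S^w)}$ satisfy*
$$x_j\lesssim\eta^{-\delta/2}(e+\eta^{k+1-j}),\qquad0\le j\le k.\tag{B.3}$$
*Moreover,*
$$|E[\hat X\hat\psi(O,\hat p)]|\lesssim\eta^{1/8}e+\eta^{k+1-\delta/2}.\tag{B.4}$$

*Proof.* The criterion (3.1) is continuous, strongly convex and zero at $\psi=0$. Also $\hat L(\psi)\ge-C\|\psi\|_{\mathcal H}$. The minimizer therefore exists, with $\|\hat\psi\|_{\mathcal H}\le CB$ and $\hat\Gamma_j(\hat\psi)\le CB^{1/2}\tau_j$. By (B.2), $\Gamma_j(\hat\psi)\lesssim\tau_j$.

Extend $m_j$ from $S^w$ piecewise linearly to a function $g$ with $\|g\|_{H^1}\le Cx_j$. Use this $g$ in the definition of $\Gamma_j$. By (B.1),
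$$|E[m_j(\hat p)m_j(p)]|\le Cx_jy_j,\qquad y_j=\Gamma_j(\hat\psi)+\sum_{l=1}^{k-j}\eta^lx_{j+l}+B\eta^{k+1-j}.$$
Both $p$ and $\hat p$ are within $\eta\le w$ of $p_0$. The expectation on the left is therefore within $C\eta x_j^2$ of $\|m_j\|_{L^2(\mu)}^2$. Lemma B.2 now yields
$$x_j^2\le C\Lambda(\eta x_j^2+x_jy_j)+Cy_j^2.$$
Since $\Lambda\eta\to0$, it follows that $x_j\le C\Lambda y_j$.

Note that $\eta^l\tau_{j+l}\le\tau_j$. Downward induction from $j=k$ then gives $x_j\lesssim\Lambda^{k+1-j}\tau_j$. The choice of $\epsilon$ makes $\Lambda^{k+1}\eta^{-\epsilon}=\eta^{-\delta/2}$, which proves (B.3).

Finally, (B.1) with $j=0$ gives
$$E[\hat X\hat\psi(O,\hat p)]=E[\hat Xm_0(\hat p)]+O\Big(\eta x_0+\sum_{l=1}^k\eta^lx_l+B\eta^{k+1}\Big).$$
The first term is $\lesssim\eta^{1/4}x_0$ by Lemma B.1. Inserting (B.3) and using $\delta\le1/4$ proves (B.4). ∎

**Lemma B.4 (Convergence of the score).** $\|\hat\psi-\psi_k\|_2\to_p0$.

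*Proof.* Let $\Theta(t,u)=\int\psi(o,t)q(o,u)\,do$. On the diagonal $u=t$,
$$\partial_u^j\Theta=\langle\psi,s_j\rangle_t,\qquad\partial_t^j\Theta=\int\partial_t^j\psi\,q\,do=:\bar m_j(t).$$
Differentiation along the diagonal is $\partial_t+\partial_u$. Therefore
$$\langle\psi,s_j\rangle_t=\sum_{l=0}^j\binom jl(-1)^l\,\bar m_l^{(j-l)}(t).\tag{B.5}$$
Also $\|m_l-\bar m_l\|_{C^k(T)}\le Cn^{-1/2}\|\psi\|_{\mathcal H}$.

Put $L(\psi)=\|\psi\|_2^2-2\langle\psi,\ell\rangle$. Integration by parts gives $\int\partial_v\psi\,q\,do=\langle\psi,\ell\rangle_t$. Apply (U), and replace $O(b)$, $\hat p$ and $q_n(\cdot,p)$ by $O$, $p_0$ and $q(\cdot,p_0)$. The last replacement costs $O(\eta)$ in total variation. Hence, uniformly in $\psi$,
$$|\hat L(\psi)-L(\psi)|\lesssim(e+\eta)(\|\psi\|_{\mathcal H}+\|\psi\|_{\mathcal H}^2).\tag{B.6}$$

Fix $\psi^\circ\in\mathcal A$. By (B.5) and induction on $j$, its functions $\bar m_0,\dots,\bar m_k$ vanish. Then (B.1) and (B.2) give $\hat\Gamma_j(\psi^\circ)/\tau_j\lesssim\eta^\epsilon$. So the criterion (3.1) at $\psi^\circ$ converges in probability to $L(\psi^\circ)$. Minimality of $\hat\psi$, (B.6) and Lemma A.1 imply
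$$L(\hat\psi)\le L(\psi_k)+o_p(1)=-\|\psi_k\|_2^2+o_p(1).$$
In particular, $\|\hat\psi\|_2=O_p(1)$.

By (B.3) and (B.5), $\sup_{t\in S}|\langle\hat\psi,s_j\rangle_t|\to_p0$ for $j\le k$. The second part of Lemma A.1 then gives $\langle\hat\psi,\ell-\psi_k\rangle\to_p0$. The claim follows from
$$\|\hat\psi-\psi_k\|_2^2=L(\hat\psi)+\|\psi_k\|_2^2+2\langle\hat\psi,\ell-\psi_k\rangle.\qquad∎$$

**Completion of the proof.** The fold in Step 3(b) is independent of $(\hat\pi,b,\hat\psi)$, and the summands there are bounded by $CB$. Make the replacements used for (B.6), and apply Lemmas B.1 and B.4. This gives
$$\hat H=E[\hat XX'\langle\hat\psi,\ell\rangle_{p_0}]+o_p(1)\to_pI_k,\qquad E[\hat X\hat X'\hat\psi(O,\hat p)^2]\to_pI_k.\tag{B.7}$$
For selected units, $O=O(b)+X'(b-\beta)$. A Taylor expansion in $v$ therefore yields
$$b_{\nu+1}-\beta=\hat H^{-1}\big\{\hat E[\hat X\hat\psi(O,\hat p)]+O(B|b-\beta|^2)\big\}.$$
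By (B.4) and $e_\nu\le3\eta^{1/4}$,
$$b_{\nu+1}-\beta=\hat H^{-1}(\hat E-E)[\hat X\hat\psi(O,\hat p)]+\varrho_\nu,\qquad|\varrho_\nu|\lesssim\eta^{1/8}e_\nu+\eta^{k+1-\delta/2}.\tag{B.8}$$
The first term is $\lesssim n^{-1/2}$, so $|b_{\nu+1}-\beta|\lesssim e_{\nu+1}$. Lemma B.1 starts the induction, and (B.8) thus holds in every round.

In the last round, $e_{R-1}\le2(n^{-1/2}+\eta^{k+1-\delta/2})$. Hence $\varrho_{R-1}=o_p(n^{-1/2})+O_p(\eta^{k+1-\delta})$. The last fold has $n(1-o(1))$ observations. Conditional on the other folds, its summands are i.i.d. and bounded by $CB=o(\sqrt n)$. Their covariance tends to $I_k$ by (B.4) and (B.7). The Lindeberg central limit theorem and Slutsky's lemma finish the proof. ∎

## Appendix C. Proofs of the efficiency results

**Proof of Proposition 3.2.** Fix $u\in\mathbb R^d$, $G\in\mathcal G$ and bounded measurable functions $c_1(z),\dots,c_k(z)$. Set $G(\dagger,t)=0$.

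*A mixture model.* Choose polynomials $P_j$ with $\frac12\int_{-1}^1\xi^lP_j(\xi)\,d\xi=\mathbb 1[l=j]$ for $0\le l\le k$. For $\theta=h/\sqrt n$, put
$$w_\theta(\xi\mid z)=\frac12\Big\{1+\theta\sum_{j=1}^kj!\,\eta^{-j}c_j(z)P_j(\xi)\Big\},\qquad|\xi|\le1.$$
For bounded $h$ and large $n$ this is a density, since $\sqrt n\,\eta^k\to\infty$.

Consider the model with slope $\beta_0+\theta u$ and error law $F+\theta G$, in which each unit has propensity $p_0(Z)+\eta\xi$ with its own draw $\xi\sim w_\theta(\cdot\mid Z)$. The conditional density of $O(\beta_0)$ is
$$\bar q_\theta(o\mid Z)=\int(q+\theta G)(o-\theta u'X,\ p_0+\eta\xi)\,w_\theta(\xi\mid Z)\,d\xi,$$
where $\dagger$ is not translated.

*Reduction to the mixture.* The law of $Z$ has no atoms, so its range can be partitioned into finitely many cells of probability at most $n^{-3}$. Draw one independent uniform variable per cell. Let $\xi(z)$ be the quantile of $w_\theta(\cdot\mid z)$ at the variable of the cell containing $z$, and put $p=p_0+\eta\xi$.

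For bounded $h$ and $M$ large, every realization gives a model in $\mathcal P_n(M,G)$. With probability at least $1-1/n$, the sampled $Z_i$ fall in distinct cells. On that event, the law of the sample averaged over $p$ agrees with i.i.d. sampling from the mixture model. As $W$ is bounded, it suffices to bound the risk in the mixture model.

*Local asymptotic normality.* Differentiate $\bar q_\theta$ in $\theta$. By a Taylor expansion in $\eta\xi$, the term arising from $w_\theta$ equals
$$\sum_{j=1}^kc_j(Z)\,\partial_t^j(q+\theta G)(o-\theta u'X,p_0),$$
up to $C\eta\sup_t|\partial_t^{k+1}(q+\theta G)(o-\theta u'X,t)|$. Thus, along any sequence $\theta=O(n^{-1/2})$, $\partial_\theta\bar q_\theta^{1/2}$ converges pointwise to $\frac12\mathcal S\,q^{1/2}$, where
$$\mathcal S=u'X\,\ell+G/q+\sum_{j=1}^kc_j(Z)s_j$$
and all functions are evaluated at $t=p_0$.

For small $\theta$, $F+\theta G\ge\frac12F(\cdot,t_-)$ on $\mathbb R\times T$. Assumption 2.1(ii) then bounds $|\partial_\theta\bar q_\theta^{1/2}|$ by the translate $K(o-\theta u'X)$ of a fixed square-integrable function $K$. Translation is continuous in $L^2$, so the convergence also holds in $L^2(do\times dP_Z)$. Integrating in $\theta$ gives, in that space,
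$$\sqrt n\big(\bar q_{h/\sqrt n}^{1/2}-\bar q_0^{1/2}\big)\to\tfrac h2\,\mathcal S\,q^{1/2},\qquad\bar q_0^{1/2}\to q^{1/2}.$$

Let $\mathcal J=E\mathcal S^2$ under $(\beta_0,p_0,F)$. By perturbing $c_1$ slightly, we may assume $\mathcal J>0$. Put $\Xi_h=2\{(\bar q_{h/\sqrt n}/\bar q_0)^{1/2}-1\}$. Under $\bar q_0$, the last display implies that $nE\Xi_h^2\to h^2\mathcal J$, that $n\Xi_h^2$ is uniformly integrable, and that $nE(\Xi_h-h\Xi_1)^2\to0$. Also $E\Xi_h=-E\Xi_h^2/4$. Expanding $2\sum_i\log(1+\Xi_{h,i}/2)$ shows that the log likelihood ratio is
$$h\Delta_n-\tfrac12h^2\mathcal J+o_p(1),\qquad\Delta_n\to_dN(0,\mathcal J).$$

Given this expansion, the Hájek–Le Cam theorem states that the local asymptotic minimax risk for estimating $h\,c'u$ under the loss $W$ is at least $EW(N(0,(c'u)^2/\mathcal J))$. See van der Vaart and Wellner (1996, Theorem 3.11.5).

*The least favourable direction.* It remains to make $\mathcal J$ arbitrarily close to $u'I_ku$. Write
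$$u'X\,\ell=u'\tilde X\psi_k+u'X(\ell-\psi_k)+\phi,\qquad\phi=u'\pi(t)\psi_k.$$
The first term has second moment $u'I_ku$. By Lemma A.1, the second can be cancelled to any accuracy by the choice of the $c_j$.

For the third, write $\phi=a(t)s_1+\phi_1$, where $a(t)=-(1-t)\phi(\dagger,t)$ is bounded. The part $a\,s_1$ is cancelled through $c_1$. The function $\phi_1$ vanishes at $\dagger$ and satisfies $\int\phi_1F\,dv=0$. Take $\phi_2\in C_c^\infty(\mathbb R\times T)$ close to $\phi_1$ in $\|\cdot\|_2$, and fix $\omega\in C_c^\infty(\mathbb R)$ with integral one. Then
$$G=-\phi_2F+\omega\int\phi_2F\,dv$$
belongs to $\mathcal G$, and $\|G/q+\phi_1\|_2\le C\|\phi_2-\phi_1\|_2$. So the third term can also be cancelled to any accuracy.

If $I_k$ is nonsingular, take $u=I_k^{-1}c$. If $c$ lies outside the range of $I_k$, take $u$ in its kernel with $c'u\ne0$, which makes the variance bound arbitrarily large. The argument applies unchanged along subsequences. ∎

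**Proof of Corollary 3.1.** Proposition 3.1 holds along every sequence in $\mathcal P_n(M,G)$, and hence uniformly. Part (i) follows from it and Proposition 3.2. Part (ii) follows from Propositions 2.2 and 3.2 with $k=2$. Sufficiency in (iii) follows from Propositions 2.1(a) and 3.1.

For necessity in (iii), I first show that $I_k\to0$. Fix $t$, and let $\psi$ be square integrable and orthogonal to every $s_j$ under $\langle\cdot,\cdot\rangle_t$. With $\tilde\psi=\psi-\psi(\dagger)$, we have $\int\tilde\psi\,\partial_t^jF\,dv=0$ for all $j\ge1$.

Because the correlation is nonzero, $\partial_t^jF$ is the normal density $f(v,t)$ times a polynomial in $v$ of exact degree $j-1$. All moments of $\tilde\psi f$ therefore vanish. Since $f/F\le C(1+|v|)$, Cauchy–Schwarz gives $\int|\tilde\psi|f\exp(|v|)\,dv<\infty$. The Fourier transform of $\tilde\psi f$ is thus analytic in a strip, with all derivatives zero at the origin. Hence $\tilde\psi=0$, and orthogonality to $s_0$ gives $\psi=0$.

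The $s_j$ therefore span a dense subspace, so $\iota_k(t)\downarrow0$. By dominated convergence, $I_k\to0$.

If $\eta$ is not $O(n^{-a})$ for any $a>0$, then for each $k$ there is a subsequence on which $\sqrt n\,\eta^k\to\infty$. Proposition 3.2 then applies for every $k$, and $c'I_k^{-1}c\to\infty$ for $c\ne0$. This rules out uniform $\sqrt n$-estimability. ∎
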